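# A short proof of Seeber's continuation theorems for generalized Filippov solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seeber introduced generalized Filippov solutions in order to continue trajectories of prescribed-time systems across a singularity. His main theorem concerns inclusions whose origin is an attractive equilibrium for classical solutions, and whose right-hand side is locally bounded outside a set of time instants without cluster points. It states that maximal generalized solutions exist for all future time, and that they tend to the origin if this set is also bounded. This note gives a short proof of the full theorem directly from the definitions. The only analytic step is a mean value inequality, obtained by using one triangle inequality twice. The companion result on local continuation, under Filippov's conditions and given a limit at the singularity, is recovered as well.

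*Keywords:* differential inclusion; continuation of solutions; generalized absolute continuity; prescribed-time convergence

## 1 Introduction

Controllers and observers such as those of Song et al. (2017) and Holloway and Krstic (2019) enforce convergence at a prescribed time by means of gains that become unbounded at that time. Seeber (2023) observed that gains of this kind can produce trajectories of infinite variation, which cannot be continued as solutions in the sense of Filippov (1988). He therefore admitted solutions that are only generalized absolutely continuous in the restricted sense, and obtained two continuation theorems for them. The first is local. The second, which is the principal result, yields indefinite continuation if the origin is a classically attractive equilibrium and the singular time instants do not cluster.

The original proof of the second theorem draws on three results of real analysis, cf. Gordon (1994). These are a Baire category theorem for generalized absolutely continuous functions, Lusin's N-property of such functions, and the Banach–Zarecki theorem.

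The present note proves the same theorem without invoking any of them. From measure theory, only the definition of outer measure and its countable subadditivity are needed. The overall plan, to recognize a final piece of the solution as classical and then append the zero solution, is Seeber's. The mean value inequality used for this purpose is classical, and its proof here condenses an argument of Saks (1937) that rests on a lemma of Zygmund. The contribution is thus a shorter proof, which also avoids an incomplete step in the original one.

Section 2 collects the definitions, and Section 3 shows by two examples where the difficulty lies. Section 4 provides the two properties of generalized solutions that are needed. Section 5 proves the local result, Theorem 5.1, and the main result, Theorem 5.2. Section 6 compares the proof with existing arguments, and Section 7 concludes. The mean value inequality is proven in the appendix.

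**Notation:** Intervals have positive length. The Euclidean norm is $\|\cdot\|$, and $\mu^*$ is Lebesgue outer measure on $\mathbb R$. A set $\mathcal S$ is null if $\mu^*(\mathcal S)=0$. The diameter of a set is $\operatorname{diam}\mathcal S$, with $\operatorname{diam}\emptyset=0$. The restriction of $\mathbf x$ to $\mathcal J$ is $\mathbf x|_{\mathcal J}$.

## 2 Classical and generalized Filippov solutions

Throughout, the differential inclusion

$$\dot{\mathbf x}\in\mathcal F(\mathbf x,t),\qquad \mathcal F:\mathbb R^n\times\mathbb R_{\ge0}\to2^{\mathbb R^n},\tag{1}$$

is considered. It may arise from a discontinuous differential equation by Filippov's procedure, but this is not required. The map $\mathcal F$ is *locally bounded* on a set $\mathcal G$ if each point of $\mathcal G$ has a neighborhood in $\mathcal G$ on which all values of $\mathcal F$ lie in a common ball. It is then bounded on compact subsets of $\mathcal G$.

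The following notions are those of Seeber (2023).

**Definition 2.1.** Let $\mathcal I$ be an interval and $\mathbf g:\mathcal I\to\mathbb R^n$.

a) The function $\mathbf g$ is $\mathrm{AC}_*$ on a set $\mathcal S\subseteq\mathcal I$ if to every $\varepsilon>0$ there corresponds a $\delta>0$ such that

$$\sum_{i=1}^m\operatorname{diam}\mathbf g([a_i,b_i])<\varepsilon\tag{2}$$

whenever the intervals $[a_i,b_i]$ do not overlap, have endpoints in $\mathcal S$, and have total length less than $\delta$.

b) It is *absolutely continuous* (AC) on a compact interval $\mathcal S\subseteq\mathcal I$ if the same holds with summands $\|\mathbf g(b_i)-\mathbf g(a_i)\|$ in (2). It is *locally absolutely continuous* (LAC) if it is AC on all compact subintervals of $\mathcal I$.

c) It is *generalized absolutely continuous in the restricted sense* ($\mathrm{ACG}_*$) if it is continuous and $\mathcal I$ is covered by countably many sets on which it is $\mathrm{AC}_*$.

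On a compact interval, Lipschitz continuity implies AC, and AC implies $\mathrm{AC}_*$. The latter holds because, by continuity, each diameter in (2) is the norm of the increment of $\mathbf g$ over a subinterval of $[a_i,b_i]$.

**Definition 2.2.** Let $\mathbf x:\mathcal I\to\mathbb R^n$ be differentiable and satisfy (1) at almost every point of an interval $\mathcal I\subseteq\mathbb R_{\ge0}$. It is a *classical solution* if it is LAC, and a *generalized solution* if it is $\mathrm{ACG}_*$.

A solution is *maximal* unless some solution of the same kind, defined on an interval $\bar{\mathcal I}$ that meets $\mathcal I$ and has $\sup\bar{\mathcal I}>\sup\mathcal I$, agrees with it on $\mathcal I\cap\bar{\mathcal I}$.

**Definition 2.3.** The origin is an *attractive equilibrium* in the classical (generalized) sense if two conditions hold: $\mathbf 0\in\mathcal F(\mathbf 0,t)$ for almost every $t\ge0$, and each maximal classical (generalized) solution $\mathbf x:\mathcal I\to\mathbb R^n$ tends to $\mathbf 0$ as $t\to\sup\mathcal I$.

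## 3 Motivating examples

The two examples below are not used in the proofs. The first shows that the main theorem contains a statement of mean value type, even when there are no singularities.

**Example 3.1.** Let $n=1$, with $\mathcal F(x,t)=\{0\}$ for $t<1$ and $\mathcal F(x,t)=\{-x\}$ for $t\ge1$. This map is locally bounded, and the origin is an attractive equilibrium in the classical sense.

Suppose that some nonconstant $\mathrm{ACG}_*$ function $g$ had derivative zero almost everywhere. After restriction and affine rescaling, it is defined on $[0,1]$ with $g(0)=0$ and $g(1)=1$. With $t_k=1-2^{-k}$,

$$x(t)=k+g\big(2^{k+1}(t-t_k)\big),\qquad t\in[t_k,t_{k+1}],\quad k=0,1,\dots,$$

would be a generalized solution on $[0,1)$ that is unbounded near $1$, and hence maximal. Indefinite continuability therefore implies that no such $g$ exists. △

The second example concerns the auxiliary lemma in Seeber (2023, Section 5.2). Its proof takes the largest $\tau_2$ such that the solution is LAC on $[\tau_1,\tau_2)$. If $\tau_2$ is interior to the domain, it infers that the solution is not AC on $[\tau_1,\tau_2]$. This does not follow from the choice of $\tau_2$ alone.

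**Example 3.2.** Let $g(t)=0$ on $[0,1]$ and $g(t)=(t-1)\cos\frac1{t-1}$ on $(1,2]$. This function is continuous, and it is Lipschitz on $[0,1]$ and on each $[1+1/k,2]$, $k\ge2$. Hence it is $\mathrm{ACG}_*$. Its variation is infinite on every right neighborhood of $1$, so $\tau_1=0$ gives $\tau_2=1$. Nevertheless, $g$ is AC on $[\tau_1,\tau_2]$. △

The example does not contradict the statement of that lemma, because $\dot g$ is unbounded. It shows that the bound on the derivative is also needed to the right of $\tau_2$. The proof below avoids this issue by treating an arbitrary compact interval at once.

## 4 Properties of generalized solutions

The first property is the mean value inequality, whose proof is given in the appendix.

**Lemma 4.1.** *Let $\mathbf g:\mathcal I\to\mathbb R^n$ be $\mathrm{ACG}_*$, let $[a,b]\subseteq\mathcal I$, and let $L>0$. If $\dot{\mathbf g}(t)$ exists and satisfies $\|\dot{\mathbf g}(t)\|<L$ for almost every $t\in[a,b]$, then*

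$$\|\mathbf g(b)-\mathbf g(a)\|\le L(b-a).$$

The second property is the special case of Seeber's concatenation result in which a single classical solution is appended.

**Proposition 4.2.** *Let $\mathbf x:\mathcal I\to\mathbb R^n$ be a generalized solution of (1) with $T=\sup\mathcal I<\infty$. If, for some $\delta>0$, a classical solution $\mathbf z:[T,T+\delta]\to\mathbb R^n$ satisfies $\mathbf z(T)=\lim_{t\uparrow T}\mathbf x(t)$, then $\mathbf x$ is not maximal.*

*Proof.* The function equal to $\mathbf x$ on $\mathcal I$ and to $\mathbf z$ on $[T,T+\delta]$ is well defined and continuous, and it satisfies (1) almost everywhere. It is $\mathrm{AC}_*$ on every set on which $\mathbf x$ is, since the intervals in (2) then lie in $\mathcal I$. It is also AC, hence $\mathrm{AC}_*$, on $[T,T+\delta]$. It is therefore a generalized solution that extends $\mathbf x$ beyond $T$. ∎

## 5 Continuability of generalized solutions

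Both theorems of Seeber (2023) are now proven under their original hypotheses.

### 5.1 Local continuation at a singularity

The local theorem is included for completeness. As in its original proof, it is reduced to the existence theorem of Filippov (1988, §7, Theorem 1), which states the following. If a set-valued right-hand side is upper semicontinuous with nonempty, compact, convex values on an open connected subset of $\mathbb R^n\times\mathbb R$, then each point $(\mathbf x_0,t_0)$ of that subset is the initial point of an AC solution on some interval $[t_0,t_0+\delta]$. This result is not needed in Section 5.2.

**Theorem 5.1** (Seeber, 2023)**.** *Let $T,\varepsilon>0$. Assume that $\mathcal F$ has nonempty, compact, convex values on $\mathbb R^n\times[T,T+\varepsilon)$ and is upper semicontinuous on the compact subsets of that set. Then every maximal generalized solution $\mathbf x:\mathcal I\to\mathbb R^n$ of (1) for which $\sup\mathcal I\ge T$ and $\lim_{t\to T}\mathbf x(t)$ exists has $\sup\mathcal I>T$.*

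*Proof.* The existence theorem applies to the map $(\mathbf y,t)\mapsto\mathcal F(\mathbf y,\max\{t,T\})$ on $\mathbb R^n\times(-\infty,T+\varepsilon)$. It yields a classical solution of (1) on some $[T,T+\delta]$ with initial value $\lim_{t\to T}\mathbf x(t)$. Proposition 4.2 then rules out $\sup\mathcal I=T$. ∎

### 5.2 Indefinite continuation for attractive equilibria

**Theorem 5.2** (Seeber, 2023)**.** *Let $\mathcal D\subset\mathbb R_{\ge0}$ have no cluster points, and let $\mathcal F$ be locally bounded on $\mathcal G=\mathbb R^n\times(\mathbb R_{\ge0}\setminus\mathcal D)$. Assume that the origin is an attractive equilibrium of (1) in the classical sense. Then:*

a) *$\sup\mathcal I=\infty$ for every maximal generalized solution $\mathbf x:\mathcal I\to\mathbb R^n$;*

b) *if $\mathcal D$ is bounded, the origin is also an attractive equilibrium in the generalized sense.*

*Proof.* Fix a maximal generalized solution $\mathbf x:\mathcal I\to\mathbb R^n$ and put $T=\sup\mathcal I$. Assume that $T$ is finite or $\mathcal D$ is bounded, as otherwise nothing is to be shown. Then $\mathcal D\cap[0,T)$ is finite, so some interval $\mathcal J=(\theta,T)\subseteq\mathcal I$ is disjoint from $\mathcal D$.

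Over a compact interval $\mathcal K\subset\mathcal J$, the graph of $\mathbf x$ is a compact subset of $\mathcal G$. Hence $\|\dot{\mathbf x}\|<L$ almost everywhere on $\mathcal K$ for some $L$, and Lemma 4.1 shows that $\mathbf x$ is Lipschitz on $\mathcal K$. Thus $\mathbf x|_{\mathcal J}$ is a classical solution.

This classical solution is maximal. Indeed, a classical continuation beyond $T$ would take the value $\lim_{t\uparrow T}\mathbf x(t)$ at $T$, so Proposition 4.2 would contradict the maximality of $\mathbf x$. Classical attractivity therefore gives

$$\lim_{t\uparrow T}\mathbf x(t)=\mathbf 0.\tag{3}$$

The zero function is a classical solution by Definition 2.3. If $T$ were finite, Proposition 4.2 with $\mathbf z\equiv\mathbf 0$ would thus again contradict the maximality of $\mathbf x$. Hence $T=\infty$, which proves a), and (3) proves b). ∎

**Remark 5.3.** The absence of cluster points is used only to find $\theta$. It may therefore be weakened to the requirement that every $T\in(0,\infty)$ is the right endpoint of an open interval disjoint from $\mathcal D$. In other words, singular time instants may accumulate from the right.

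## 6 Comparison with existing arguments

The essential step in Theorem 5.2 is to show that a generalized solution is classical away from the singularities. Three other routes to this step are available.

Seeber (2023) first locates one interval of absolute continuity by a category theorem. He then enlarges it using the N-property, a bound on the total variation, and the Banach–Zarecki theorem. The variation bound is inferred from an almost everywhere bound on the derivative, and for $\mathrm{ACG}_*$ functions that inference already amounts to Lemma 4.1. Once the lemma is proven directly, the initial interval, its enlargement, and the Banach–Zarecki theorem all become unnecessary.

A second route uses the theorem that a continuous function with the N-property and an almost everywhere existing, integrable derivative is AC; see Varberg (1965) and, for metric-space-valued functions, Duda (2005, Theorem 3.7). Besides a proof of the N-property, it requires a growth lemma that bounds the measure of an image in terms of the derivative. No such estimate is needed here.

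The closest route is the monotonicity theorem of Saks (1937, Chapter VII, §6). To obtain Lemma 4.1 in this way, one reduces to scalar functions and checks that generalized absolute continuity survives the addition of a linear function. One then proves the N-property and applies Zygmund's lemma (Saks, 1937, Chapter VI, §7). The appendix takes two ideas from this route: the last passage through a level, and the covering estimate behind the N-property. Its auxiliary function comes from the usual proof of the mean value inequality, cf. Dieudonné (1960, Section 8.5).

The simplification over that route is to work only on a set $\mathcal C$ of last passage times. There, the single inequality (A.2) shows both that $\mathcal C$ is null and that increments of the auxiliary function are dominated by those of $\mathbf g$. No reduction to scalar functions is needed, and no regularity of the auxiliary function beyond continuity has to be established.

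## 7 Conclusion

Seeber's theorem on indefinite continuation, for inclusions with a classically attractive equilibrium and non-clustering singular time instants, was proven from a mean value inequality and one concatenation step. Both were derived directly from the definitions. Combined with Filippov's existence theorem, the same concatenation step yields the local continuation theorem.

## Appendix A. Proof of Lemma 4.1

Consider the continuous function

$$h(t)=\|\mathbf g(t)-\mathbf g(a)\|-L(t-a),\qquad t\in[a,b],$$

which has $h(a)=0$, and assume for contradiction that $h(b)>0$. Let

$$\mathcal C=\{t\in[a,b): h(s)>h(t)\text{ for all }s\in(t,b]\}.$$

For each $y\in[0,h(b))$, continuity and the intermediate value theorem show that there is a last instant at which $h$ equals $y$, and that this instant belongs to $\mathcal C$. Hence

$$h(\mathcal C)\supseteq[0,h(b)).\tag{A.1}$$

For $t\in\mathcal C$ and $s\in(t,b]$, the triangle inequality gives

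$$\|\mathbf g(s)-\mathbf g(t)\|\ \ge\ L(s-t)+\big[h(s)-h(t)\big],\tag{A.2}$$

and both terms on the right are positive. Keeping only the first shows that $\|\dot{\mathbf g}(t)\|\ge L$ at each $t\in\mathcal C$ where the derivative exists, so $\mathcal C$ is null. Keeping only the second shows that $\operatorname{diam}h(\mathcal E)\le\operatorname{diam}\mathbf g(\mathcal E)$ for every $\mathcal E\subseteq\mathcal C$.

Now let $\mathbf g$ be $\mathrm{AC}_*$ on $\mathcal S$, let $\varepsilon>0$, and take $\delta$ from Definition 2.1 a). The null set $\mathcal C$ lies in an open set whose component intervals $\mathcal U_i$ have total length less than $\delta$. Put $\mathcal E_i=\mathcal C\cap\mathcal S\cap\mathcal U_i$. Choosing two points from each of finitely many $\mathcal E_i$ yields disjoint intervals to which (2) applies. Taking the supremum over all such choices gives $\sum_i\operatorname{diam}\mathbf g(\mathcal E_i)\le\varepsilon$, and so

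$$\mu^*\big(h(\mathcal C\cap\mathcal S)\big)\le\sum_i\operatorname{diam}h(\mathcal E_i)\le\sum_i\operatorname{diam}\mathbf g(\mathcal E_i)\le\varepsilon.$$

Thus $h(\mathcal C\cap\mathcal S)$ is null. Countably many such sets $\mathcal S$ cover $\mathcal I$, so $h(\mathcal C)$ is null, contradicting (A.1). ∎
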